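# Sparse versus Dense Semidefinite Programming Relaxations for Polynomial Optimization Problems with Discrete Separators

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a polynomial optimization problem with correlative sparsity, we ask which order of the sparse semidefinite programming relaxation is guaranteed to be as tight as the dense relaxation of order $\omega$. Suppose that the variables shared by different cliques take finitely many values, and that the multiplier of each inequality is supported on a clique. The other variables may be continuous and unbounded. We show that order $r\omega$ suffices, whatever the number and the sizes of the cliques, where $r\ge1$ bounds the degree needed to interpolate functions on a separator. For the maxcut problem on connected chordal graphs with cliques of at most $\kappa$ nodes and separators of at most $s$ nodes, where $2\le s<\kappa$ and $\omega\ge2$, the smallest guaranteed order is exactly
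$$\min\{(2\lceil s/2\rceil-1)\,\omega,\ \lceil \kappa/2\rceil+\lfloor s/2\rfloor-1\}.$$
One order lower, the sparse relaxation is inexact on an unweighted graph for which the dense relaxation of order $\omega$ is exact.

**Key words.** Polynomial optimization problem, correlative sparsity, sums of squares, semidefinite programming relaxation, chordal graph, separator, maxcut problem

## 1 Introduction

The semidefinite programming (SDP) and sums of squares (SOS) relaxations of a polynomial optimization problem (POP) grow rapidly with the number of variables [10]. Waki, Kim, Kojima and Muramatsu [20] replaced the single large matrix of this dense relaxation by one matrix for each maximal clique of a chordal extension of the correlative sparsity pattern (csp) graph. They proved that nothing is lost for quadratic problems at order 1. In their maxcut experiments the sparse and dense bounds also agreed to nine digits at order 2, and they remarked that no theory ensures this [20, Section 6.2].

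This suggests the following question. *Given $\omega$, which order of the sparse relaxation is guaranteed to give a bound at least as good as the dense relaxation of order $\omega$?* An answer converts any guarantee for the dense relaxation into one for the sparse relaxation, including cases where neither is exact.

Later theory has mostly compared the sparse bound with the optimal value. Lasserre [11] proved convergence, Korda, Magron and Ríos-Zertuche [8] obtained rates in terms of the clique size, and Nie, Qu, Tang and Zhang [15] characterized finite convergence. For discrete problems, an order of the size of the largest clique gives the optimal value [19]. With continuous variables, the sparse relaxation can be inexact where the dense one is exact [14, 15]. For the maxcut problem, Laurent [13] studied the graphs on which a given order is exact, and the sparse relaxation of order 2 has been used in computation [4]. We know of no earlier result that bounds the required sparse order in terms of the dense order and the overlaps of the cliques alone.

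We answer the question when the *separators*, the intersections of neighboring cliques, consist of discrete variables. This is the case, for example, when continuous subproblems are linked by binary decisions. The multipliers of inequalities are supported on cliques, as in [20, Section 5.4]. Theorem 3.2 shows that order $r\omega$ suffices if every function on a separator is a polynomial of degree at most $r$, where $r\ge 1$. For separators of $s$ binary variables, $r=s$. If every separator is a single binary variable, the sparse and dense bounds are therefore equal at every order. No compactness is assumed.

For the maxcut problem on connected chordal graphs, Theorem 4.1 determines the guaranteed order exactly for every $\omega\ge2$, every clique size and every separator size $s\ge2$. When the cliques are large it is $r\omega$, where $r$ is the largest odd integer not exceeding $s$. The equality of [20] thus extends to all orders when the separators have at most two nodes. With larger separators, equality at an order $\omega\ge2$ is guaranteed only when the order is so high that both relaxations are always exact. The cut polytope itself behaves differently, since its linear description composes along cliques of three nodes [1].

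The upper bound uses the conditional product by which measures with a common marginal are glued [18, 11]. For the functionals of an SDP relaxation, conditioning ordinarily uses up part of the order [2], and such losses would accumulate along the cliques. We show that there is no loss once every function on a separator is counted as having degree one. For the lower bound we attach nodes to a clique so that the dense relaxation of order $\omega$ simulates order $r\omega$ on that clique, while the sparse relaxation gains nothing from them. The known sharp degree bounds for a single clique [5, 9, 16] are used as inputs.

Section 2 fixes notation. Section 3 treats general POPs with discrete separators, and Section 4 the maxcut problem. Section 5 removes the edge weights from the lower bound and relates our treatment of equalities to that of [20]. Section 6 gives a smallest example in which the two bounds of order 2 differ, and Section 7 describes what remains open.

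## 2 Preliminaries

### 2.1 Polynomial functions

Let $N=\{1,\dots,n\}$. For $i\in N$, let $X_i$ be either $\mathbb R$ or a finite subset of $\mathbb R$ with $\nu_i\ge2$ elements. In the latter case $x_i$ is called *discrete*. For $C\subset N$, put $X_C=\prod_{i\in C}X_i$. Let $P[C]$ be the algebra of polynomial functions on $X_C$, regarded as a subalgebra of $P[N]$. Let $P[C]_t$ consist of the functions represented by a polynomial of degree at most $t$, and let $\Sigma_t[C]$ be the cone of sums of squares of elements of $P[C]_t$.

For subspaces $V$ and $W$, we write $VW$ for the span of the products $vw$. Likewise $V^k$ is the span of the products of $k$ elements of $V$, and $V^0=\mathbb R$.

### 2.2 Dense and sparse relaxations

Consider the POP
$$\text{minimize } f_0(x)\quad\text{subject to}\quad f_k(x)\ge0\ (k=1,\dots,m),\quad x\in X_N, \tag{1}$$
with optimal value $\zeta^*$, where $f_1,\dots,f_m$ are nonconstant polynomials. Put $\omega_k=\lceil\deg(f_k)/2\rceil$. All orders are positive integers not smaller than $\max_k\omega_k$.

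Let $C_1,\dots,C_p$ be the maximal cliques of a chordal extension of the csp graph. Then $f_0\in\sum_\ell P[C_\ell]$, and for each $k\ge1$ we fix a clique $C_{\ell(k)}$ containing the variables of $f_k$. The cliques can be numbered so that, for $\ell\ge2$,
$$S_\ell:=C_\ell\cap(C_1\cup\dots\cup C_{\ell-1})\subset C_{\pi(\ell)}\quad\text{for some }\pi(\ell)<\ell;$$
see [3]. We call $S_\ell$ a *separator*, and say that it is *incident* to $C_\ell$ and to $C_{\pi(\ell)}$.

The *sparse relaxation of order $t$* minimizes $L(f_0)$ over the linear functionals $L$ on $P[N]$ with $L(1)=1$ and
$$L(q^2)\ge0\quad(q\in P[C_\ell]_t),\qquad L(f_kq^2)\ge0\quad(q\in P[C_{\ell(k)}]_{t-\omega_k}) \tag{2}$$
for all $\ell$ and all $k\ge1$. Only finitely many values of $L$ matter, so this is an SDP. Its infimum is denoted by $\zeta^{\rm sp}_t$. Replacing every clique by $N$ gives the *dense relaxation*, with infimum $\zeta^{\rm de}_t$. Both values are nondecreasing in $t$, and $\zeta^{\rm sp}_t\le\zeta^{\rm de}_t\le\zeta^*$.

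### 2.3 Sums of squares on the cube

Suppose that $m=0$ and $X_i=\{-1,1\}$ for all $i$. The cones $\Sigma_t[C]$ are closed, and so is every finite sum of closed convex cones of nonnegative functions on the finite set $X_N$. The separation theorem gives
$$\zeta^{\rm sp}_t\ge\zeta\iff f_0-\zeta\in\sum_\ell\Sigma_t[C_\ell],\qquad \zeta^{\rm de}_t\ge\zeta\iff f_0-\zeta\in\Sigma_t[N]. \tag{3}$$

A function is *even* or *odd* according to its behavior under $x\mapsto-x$. We write $x^T=\prod_{i\in T}x_i$ for a set $T$, and $\oplus$ for the symmetric difference of sets. Two published results will be used.

**Theorem A** (Sakaue, Takeda, Kim and Ito [16]; Fawzi, Saunderson and Parrilo [5] for $d=1$). *For $d\ge1$, every nonnegative even function in $P[C]_{2d}$ belongs to $\Sigma_{\lceil |C|/2\rceil+d-1}[C]$.*

**Theorem B** (Kurpisz, Leppänen and Mastrolilli [9, Theorem 2], in $\pm1$ variables). *Let $|C|=2k+1$ and $1\le d\le k$. The nonnegative function $\prod_{j=1}^d\big((\sum_{i\in C}x_i)^2-(2j-1)^2\big)$ does not belong to $\Sigma_{k+d-1}[C]$.*

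## 3 SDP relaxations of POPs with discrete separators

We first glue two functionals along a set of discrete variables. We then repeat the operation along the cliques.

### 3.1 Gluing two functionals

**Lemma 3.1.** *Let $A,B\subset N$, let the variables of $S=A\cap B$ be discrete, and put $D=P[S]$. Let $V\subset P[A]$ and $W\subset P[B]$ be subspaces containing $D$, and let $\omega\ge1$. Let $L_A$ and $L_B$ be linear functionals on $P[A]$ and $P[B]$ that agree on $D$ and are nonnegative on the squares of elements of $V^\omega$ and $W^\omega$, respectively. Then they have a common extension $L$ to $P[A\cup B]$ with the following properties.*

*(a) $L(h^2)\ge0$ for all $h\in(V+W)^\omega$.*

*(b) Let $g\in P[A]$ and $0\le k<\omega$. If $L_A(gv^2)\ge0$ for all $v\in V^k$, then $L(gh^2)\ge0$ for all $h\in(V+W)^k$. The same holds with $(A,V)$ and $(B,W)$ exchanged.*

*Proof:* Let $e_a\in D$ be the indicator function of $a\in X_S$, and put $\mu_a=L_A(e_a)=L_A(e_a^2)\ge0$. The spaces $V^k$ increase with $k$, because $1\in V$.

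Suppose that $\mu_a=0$. We show that $L_A(e_aV^{\omega+k})=0$ for $k=0,\dots,\omega-1$. For $k=0$ this follows from the Cauchy–Schwarz inequality. Let $k\ge1$ and $v\in V^k$. Then $e_av\in V^\omega$, and $L_A((e_av)^2)=L_A(e_av^2)=0$ by induction, since $2k\le\omega+k-1$. The Cauchy–Schwarz inequality gives $L_A(e_avV^\omega)=0$, as required.

Fix $c\in X_{A\setminus S}$ and define $E_A:P[A]\to D$ by
$$(E_Av)(a)=\begin{cases}L_A(e_av)/\mu_a&\text{if }\mu_a>0,\\ v(a,c)&\text{if }\mu_a=0.\end{cases}$$
This map is $D$-linear and is the identity on $D$. The preceding paragraph and the inclusion $e_aV^{\omega-1}\subset V^\omega$ give
$$L_A(E_Av)=L_A(v)\quad(v\in DV^{2\omega-1}),\qquad E_A(v^2)\ge0\quad(v\in V^{\omega-1}). \tag{4}$$
Define $E_B$ in the same way. For $v\in P[A]$ and $w\in P[B]$, put
$$L(vw)=L_A(v\,E_Bw)+L_B(w\,E_Av)-L_A(E_Av\cdot E_Bw).$$
The right side is bilinear, and it is unchanged when a factor in $D$ is moved from $v$ to $w$. Hence it defines a functional on $P[A]\otimes_DP[B]=P[A\cup B]$. Taking $w=1$ or $v=1$ shows that $L$ extends $L_A$ and $L_B$. By (4) and its analogue for $B$,
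$$L(vw)=L_A(v\,E_Bw)\ \text{ if }w\in W^{2\omega-1},\qquad L(vw)=L_B(w\,E_Av)\ \text{ if }v\in V^{2\omega-1}. \tag{5}$$

To prove (a), use $(V+W)^\omega\subset V^\omega+W^\omega+V^{\omega-1}W^{\omega-1}$. After subtracting from each factor its image under $E_A$ or $E_B$, we can write
$$h=v_0+w_0+\sum_{j\ge1}v_jw_j .$$
Here $v_0\in V^\omega$, $w_0\in W^\omega$ and $E_Bw_0=0$. For $j\ge1$ we have $v_j\in V^{\omega-1}$, $w_j\in W^{\omega-1}$ and $E_Av_j=E_Bw_j=0$. The sum is empty if $\omega=1$. By (5), $L$ vanishes on $v_0w_0$, on $(v_0v_j)w_j$ and on $v_j(w_0w_j)$. Therefore
$$L(h^2)=L_A(v_0^2)+L_B(w_0^2)+\sum_a\sum_{i,j\ge1}L_A(e_av_iv_j)\,E_B(w_iw_j)(a).$$
For each $a$, the inner sum is the inner product of two matrices. The first is positive semidefinite because $e_av_j\in V^\omega$, and the second by (4) for $B$. This proves (a).

Part (b) is trivial for $k=0$. For $k\ge1$, use $(V+W)^k\subset V^k+V^{k-1}W^k$ to write $h=v_0+\sum_{j\ge1}v_jw_j$ with $v_0\in V^k$, $v_j\in V^{k-1}$, $w_j\in W^k$ and $E_Bw_j=0$. By (5),
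$$L(gh^2)=L_A(gv_0^2)+\sum_a\sum_{i,j\ge1}L_A(ge_av_iv_j)\,E_B(w_iw_j)(a).$$
Both matrices are again positive semidefinite, since $e_av_j\in V^k$ and $k\le\omega-1$. The last assertion follows because the definition of $L$ is symmetric in $A$ and $B$. ∎

### 3.2 Supports adapted to the separators

Assume that all variables in separators are discrete, and put
$$r=\max\Big\{1,\ \max_\ell\sum_{i\in S_\ell}(\nu_i-1)\Big\}.$$
Every element of $P[S_\ell]$ then has degree at most $r$. Let $\Delta$ be the largest number of distinct separators incident to one clique, and define
$$V_\ell=P[C_\ell]_1+\sum_{S\text{ incident to }C_\ell}P[S].$$
The *adapted relaxation* is obtained from (2) with $t=\omega$ by replacing each space $P[C_\ell]_k$ with $V_\ell^k$. These spaces are spanned by monomials, so this is only a different choice of supports. Let $\zeta^{\rm ad}_\omega$ be its infimum.

**Theorem 3.2.** *If all variables in separators are discrete, then*
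$$\zeta^{\rm de}_\omega\ \le\ \zeta^{\rm ad}_\omega\ \le\ \zeta^{\rm sp}_{\omega+(r-1)\min\{\omega,\Delta\}}\ \le\ \zeta^{\rm sp}_{r\omega}.$$
*In particular, $\zeta^{\rm sp}_\omega=\zeta^{\rm de}_\omega$ at every order if each nonempty separator is a single two-valued variable.*

*Proof:* Let $L$ be feasible for the adapted relaxation, and start from its restriction to $P[C_1]$. For $\ell=2,\dots,p$, apply Lemma 3.1 with
$$A=C_1\cup\dots\cup C_{\ell-1},\quad V=V_1+\dots+V_{\ell-1},\quad B=C_\ell,\quad W=V_\ell .$$
Take for $L_A$ the functional constructed so far, and for $L_B$ the restriction of $L$. Both agree with $L$ on $P[S_\ell]$, and both $V$ and $W$ contain this space. The final functional agrees with $L$ on every $P[C_\ell]$, and hence on $f_0$. It is feasible for the dense relaxation by (a) and (b), because $\sum_\ell V_\ell\supset P[N]_1$ and $\omega_k\ge1$ for $k\ge1$. This proves the first inequality.

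The space $V_\ell^k$ is spanned by products of $k$ factors, each lying in $P[C_\ell]_1$ or in some $P[S]$. Factors from the same $P[S]$ merge into one factor of degree at most $r$. Such a product thus has degree at most $k+(r-1)\min\{k,\Delta\}$. Applying this with $k=\omega$ and with $k=\omega-\omega_j$ for $j=1,\dots,m$ gives the second inequality. The third is monotonicity in the order. ∎

When the cliques form a chain, $\Delta\le2$, and the order increases by at most $2(r-1)$.

## 4 SOS relaxations of the maxcut problem

We now sharpen Theorem 3.2 by using sign symmetry, and show that the result is best possible.

### 4.1 The guaranteed order

Let $\mathcal G(\kappa,s)$ be the class of connected chordal graphs whose maximal cliques have at most $\kappa$ nodes and pairwise share at most $s$ nodes. For $G=(N,E)$ in this class, consider
$$\text{minimize } f(x)=\sum_{\{i,j\}\in E}c_{ij}x_ix_j\quad\text{subject to}\quad x\in\{-1,1\}^n. \tag{6}$$
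With unit weights, $(|E|-f(x))/2$ is the size of the cut defined by $x$. The sparse relaxation uses the maximal cliques of $G$. Zero weights are allowed, so $G$ may be a chordal extension of the graph of interest.

**Theorem 4.1.** *Let $2\le s<\kappa$ and $\omega\ge2$. Let $r$ be the largest odd integer not exceeding $s$, and put*
$$\tau=\min\{r\omega,\ \lceil\kappa/2\rceil+\lfloor s/2\rfloor-1\}.$$

*(a) For every $G\in\mathcal G(\kappa,s)$ and all real weights, $\zeta^{\rm sp}_\tau\ge\zeta^{\rm de}_\omega$.*

*(b) For some $G\in\mathcal G(\kappa,s)$ with unit weights, $\zeta^{\rm sp}_{\tau-1}<\zeta^{\rm de}_\omega=\zeta^*$.*

Comparing $\tau$ with $\omega$ gives the following consequence.

**Corollary 4.2.** *Let $2\le s<\kappa$ and $\omega\ge2$. The equality $\zeta^{\rm sp}_\omega=\zeta^{\rm de}_\omega$ holds for all weighted graphs in $\mathcal G(\kappa,s)$ if and only if $s=2$ or $\omega\ge\lceil\kappa/2\rceil+\lfloor s/2\rfloor-1$.*

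Part (a) is proved in Section 4.2. Part (b) is proved for integer weights in Sections 4.3–4.5, and for unit weights in Section 5.1.

### 4.2 The upper bound

We first show that $\zeta^{\rm sp}_{r\omega}\ge\zeta^{\rm de}_\omega$. Let $U_\ell$ be the span of the variables of $C_\ell$ and of the odd functions on the separators incident to $C_\ell$. Its elements are odd and have degree at most $r$. A functional $L$ that is feasible at order $r\omega$ is therefore nonnegative on the squares of elements of $U_\ell^\omega$.

By induction on $\ell$, we construct a functional on the even functions of $C_1\cup\dots\cup C_\ell$ with two properties. It agrees with $L$ on the even functions of each of these cliques, and it is nonnegative on the squares of elements of $(U_1+\dots+U_\ell)^\omega$.

For the inductive step, choose $o\in S_\ell$, which is possible because $G$ is connected. Let $\rho$ be the substitution $x_o=1$. It is an algebra homomorphism. For every $C\ni o$, it identifies the even functions in $P[C]$ with $P[C\setminus\{o\}]$. It also maps the odd functions in $P[S_\ell]$ onto $P[S_\ell\setminus\{o\}]$. So Lemma 3.1(a), with $V=\rho(U_1+\dots+U_{\ell-1})$ and $W=\rho(U_\ell)$, performs the step.

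Extend the final functional $L'$ by zero on odd functions. Write $q\in P[N]_\omega$ as $q'+q''$, where $q'$ has the parity of $\omega$ and $q''$ the opposite parity. Since $x_1^2=1$, both $q'$ and $x_1q''$ are combinations of products of exactly $\omega$ variables. Hence
$$L'(q^2)=L'(q'^2)+L'((x_1q'')^2)\ge0 .$$
Thus $L'$ is feasible for the dense relaxation, and $L'(f)=L(f)$.

Next put $d=\lfloor s/2\rfloor$. We show that order $\lceil\kappa/2\rceil+d-1$ is exact, by the usual elimination of variables. Write $f=\sum_\ell g_\ell$ with even $g_\ell\in P[C_\ell]_2$. For $\ell=p,\dots,2$, minimize the current $g_\ell$ over the variables of $C_\ell\setminus S_\ell$. Subtract the result from $g_\ell$ and add it to $g_{\pi(\ell)}$.

Each function moved in this way is even and depends on at most $s$ variables, so it has degree at most $2d$. At the end, $g_2,\dots,g_p$ are nonnegative. Every assignment on $C_1$ extends to a common zero of them, so $\min g_1=\zeta^*$. Theorem A, applied to $g_1-\zeta^*,g_2,\dots,g_p$, and (3) complete the proof of (a). ∎

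### 4.3 A family of split graphs

Put
$$\sigma=\min\{s,\tau\},\qquad d=\lfloor\sigma/2\rfloor,\qquad n_0=2(\tau-d)+1,$$
and let $r_0$ be the largest odd integer not exceeding $\sigma$. Then
$$2\le2d\le\sigma\le\tau<n_0\le\kappa,\qquad \tau\le r_0\omega. \tag{7}$$
Only $n_0\le\kappa$ and $\tau\le r_0\omega$ need an argument. If $\sigma=s$, both follow from the definition of $\tau$. If $\sigma=\tau<s$, then $n_0\le\tau+2\le\kappa$ and $r_0\omega\ge2(\tau-1)\ge\tau$.

The graph $G_0=(N,E_0)$ contains the clique $K=\{1,\dots,n_0\}$. For each $S\subset K$ with $|S|=\sigma$, put $o=\min S$. For each $a\in\{-1,1\}^S$ with $a_o=1$, add a node adjacent exactly to $S$, and denote its variable also by $y_{S,a}$. The maximal cliques are $K$ and the sets formed by one new node and its neighbors. Hence $G_0\in\mathcal G(\kappa,s)$. An *edge function* is a constant plus a function of the form (6) on $G_0$.

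Fix $S$ and omit it from the subscripts. For $i\in S$, define the $0/1$-valued functions
$$u_a=\frac{1+x_oy_a}2,\qquad\delta_{a,i}=\frac{1-a_ix_ox_i}2 .$$
Each is $x_o$ times a linear form, so a product of two of them has degree at most 2. In particular,
$$g_S=1-\sum_au_a+2^\sigma\sum_a\sum_{i\in S}u_a\delta_{a,i} \tag{8}$$
is an edge function. It is a variant of the standard representation of a negative monomial by one auxiliary variable [6].

For each unordered pair $a\ne b$, choose $i$ with $a_i\ne b_i$ and put $\theta_{ab}=u_a\delta_{a,i}+u_b\delta_{b,i}-u_au_b$. This function is $0/1$-valued, because $\delta_{a,i}+\delta_{b,i}=1$. Expanding the square below shows that
$$g_S=\Big(1-\sum_au_a\Big)^2+2\sum_{\{a,b\}}\theta_{ab}+\sum_{a,i}\gamma_{a,i}\,u_a\delta_{a,i}, \tag{9}$$
with $\gamma_{a,i}\ge2^\sigma-2(2^{\sigma-1}-1)=2$. A $0/1$-valued function equals its square, so $g_S\in\Sigma_2[N]$. Moreover, $g_S=0$ if and only if each $u_a$ equals the indicator of the event $x_ox_S=a$.

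Let $g=\sum_Sg_S$. Its zero set $Z$ is the graph of a map $x_K\mapsto y(x_K)$, in which $y_{S,a}$ depends only on $x_S$. Define
$$F(x_K)=\prod_{j=1}^d\Big(\big(\textstyle\sum_{i\in K}x_i\big)^2-(2j-1)^2\Big).$$
By Theorems A and B, $F\in\Sigma_\tau[K]\setminus\Sigma_{\tau-1}[K]$. Fix $\xi\in Z$ with $F(\xi_K)=0$, and define the edge function
$$\varphi=\frac12\sum_{\{i,j\}\in E_0}(\xi_ix_i-\xi_jx_j)^2 .$$

### 4.4 Identities available to the dense relaxation

Write $h\preceq h'$ if $h'-h\in\Sigma_\omega[N]$, and define
$$\mathcal N=\{h:\ \text{for every }\eta>0\text{ there is }M>0\text{ with }\pm h\preceq\eta\varphi+Mg\},$$
$$\mathcal Q=\{k\in\mathcal N:\ k\text{ is even},\ \deg k\le2,\ k^2\preceq Mg\text{ for some }M>0\}.$$
Both are linear spaces, and their elements vanish on $Z$. We write $k\equiv k'$ if $k-k'\in\mathcal Q$. Our goal is to show that $\mathcal N$ contains every even function of degree at most $2\omega$ that vanishes on $Z$.

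**Lemma 4.3.** *Let $k$ and $q$ be even, with $\deg k\le2$, $k^2\preceq Mg$ and $\deg q\le2\omega-2$. Then $k(q-q(\xi))\in\mathcal N$. In particular, $kq\in\mathcal N$ if $k\in\mathcal Q$.*

*Proof:* Put $\tilde x_i=\xi_ix_i$. We telescope each monomial of $q$, using $\tilde x_i\tilde x_j-1=\tilde x_i(\tilde x_j-\tilde x_i)$ and paths in $G_0$. This writes $q-q(\xi)$ as a combination of products $\lambda\psi$, where $\lambda=\tilde x_i-\tilde x_j$ for an edge $\{i,j\}$ and $\psi$ is a monomial of degree at most $2\omega-3$. Factor $\psi=\psi_1\psi_2$ into monomials of degrees at most $\omega-2$ and $\omega-1$. Squaring $\eta^{-1/2}k\psi_1\mp\eta^{1/2}\lambda\psi_2$ gives
$$\pm2k\lambda\psi\ \preceq\ k^2/\eta+\eta\lambda^2\ \preceq\ (M/\eta)g+2\eta\varphi .\qquad∎$$

For linear forms, write $\alpha\sim\beta$ if $(\alpha-\beta)x_j\equiv0$ for all $j\in N$. It suffices to check this for one index $i$. Indeed, $(\alpha-\beta)x_j=(\alpha-\beta)x_i\cdot x_ix_j$ then lies in $\mathcal N$ by Lemma 4.3, and it has the same square as $(\alpha-\beta)x_i$.

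**Lemma 4.4.** *Let $\alpha,\beta,\alpha',\beta'$ be linear forms whose squares are $\equiv1$. If $\alpha\beta\equiv\alpha'\beta'$, then $\alpha\alpha'\equiv\beta\beta'$.*

*Proof:* Put $k=\alpha\alpha'-\beta\beta'$. Then
$$k^2=(\alpha\beta-\alpha'\beta')^2-(\alpha^2-\beta'^2)(\beta^2-\alpha'^2).$$
The three expressions in parentheses belong to $\mathcal Q$. Since $-2k_1k_2\preceq k_1^2+k_2^2$ for $k_1,k_2\in\mathcal Q$, we obtain $k^2\preceq Mg$ for some $M$.

Put $q=\alpha\alpha'+\beta\beta'$. The four forms equal $\pm1$ at $\xi$ and $k(\xi)=0$, so $q(\xi)=\pm2$. By Lemma 4.3, $\mathcal N$ contains both $k(q-q(\xi))$ and
$$kq=(\alpha^2-\beta^2)\alpha'^2+(\alpha'^2-\beta'^2)\beta^2 .$$
Hence $k\in\mathcal N$. ∎

**Lemma 4.5.** *There are linear forms $\chi_T$, indexed by the sets $T\subset K$ of odd size at most $r_0$, such that*

*(a) $\chi_T=x^T$ on $Z$, and $\chi_T^2\equiv1$;*

*(b) every variable is $\sim$ to a linear combination of the $\chi_T$;*

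*(c) $\chi_T\chi_{T'}\equiv x_ix_j$ whenever $T\oplus T'=\{i,j\}$.*

*Proof:* Fix $S$. By (9), $u_a\delta_{a,i}\equiv0$ and $\theta_{ab}\equiv0$, so $u_au_b\equiv0$ for $a\ne b$. Since $g_S\in\mathcal N$, (8) and (9) also give $\sum_au_a\equiv1$. In terms of the linear forms $z_a=x_ou_a=(x_o+y_a)/2$, we have
$$z_a^2=u_a,\qquad z_az_b\equiv0\ \ (a\ne b),\qquad x_o\sim\sum_az_a,\qquad z_ax_i\equiv a_iz_ax_o\ \ (i\in S).$$
Thus $x_ix_o\equiv\sum_az_ax_i\equiv(\sum_aa_iz_a)x_o$, that is, $x_i\sim\sum_aa_iz_a$.

For $T\subset S$ of odd size, put $\chi_{S,T}=\sum_aa^Tz_a$, where $a^T=\prod_{i\in T}a_i$. This form equals $x^T$ on $Z$, and $\chi_{S,\{i\}}\sim x_i$. The square matrix $(a^T)_{T,a}$ has orthogonal rows, so the forms $\chi_{S,T}$ have the same span as the $z_a$. Furthermore,
$$\chi_{S,T}\,\chi_{S,U}\equiv\sum_aa^{T\oplus U}u_a .$$
It follows that $\chi_{S,T}^2\equiv1$ and that
$$\chi_{S,T}\,x_i\equiv\chi_{S,T\setminus\{i,j\}}\,x_j\qquad(i,j\in T,\ i\ne j). \tag{10}$$
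By (10) and induction on $|T|$, we get $\chi_{S,T}\sim\chi_{S',T}$ whenever $T\subset S\cap S'$. Let $\chi_T$ be any one of these forms. Then (a) and (b) hold.

For (c), the case of two singletons is clear. In the other cases it suffices, by Lemma 4.4, to prove $\chi_Tx_i\equiv\chi_{T'}x_j$. If one set contains the other, this is (10). Otherwise we may assume $i\in T$ and $j\in T'$, and choose $l\in T\cap T'$. Since $T\setminus\{i,l\}=T'\setminus\{j,l\}$, two applications of (10) give
$$\chi_Tx_i\equiv\chi_{T\setminus\{i,l\}}x_l\equiv\chi_{T'}x_j.\qquad∎$$

The next proof is modeled on the classical argument that the Veronese ideal is generated by quadrics; see [17, Chapter 14].

**Lemma 4.6.** *Every even $h\in P[N]_{2\omega}$ that vanishes on $Z$ belongs to $\mathcal N$.*

*Proof:* The function $h$ is a combination of products of exactly $2\omega$ variables. By Lemmas 4.3 and 4.5(b), it is congruent modulo $\mathcal N$ to a combination of products $\chi_{T_1}\cdots\chi_{T_{2\omega}}$. We claim that the class of such a product depends only on $J=T_1\oplus\dots\oplus T_{2\omega}$.

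Represent each $T_l$ by a word of $r_0$ letters from $K$ whose letters of odd multiplicity form $T_l$. Consider two moves on the resulting array of $2\omega$ words. The first interchanges an occurrence of $i$ with an occurrence of $j\ne i$. The second replaces two occurrences of $i$ by $j$. These moves connect any two arrays with the same $J$: the second turns all pairs of equal letters into pairs of 1's, and the first sorts the array.

A move inside one word changes none of the sets. A move involving two words replaces their sets $T,U$ by $T'=T\oplus\{i,j\}$ and $U'=U\oplus\{i,j\}$. Lemma 4.5(c) gives $\chi_T\chi_{T'}\equiv\chi_U\chi_{U'}$, and Lemma 4.4 then gives $\chi_T\chi_U\equiv\chi_{T'}\chi_{U'}$. By Lemma 4.3 the whole product changes by an element of $\mathcal N$. This proves the claim.

Consequently $h$ is congruent to $\sum_Jc_J\Pi_J$, where $\Pi_J$ is one fixed product for each $J$ that occurs. Restricting to $Z$ gives $\sum_Jc_Jx^J=0$ on $\{-1,1\}^K$. Hence every $c_J$ is zero. ∎

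### 4.5 The lower bound

Let $\Gamma$ be the sum of $\Sigma_{\tau-1}[K]$ and of the cones of nonnegative functions of $x_S$, taken over all $S\subset K$ with $|S|=\sigma$. This cone is closed.

**Proposition 4.7.** *There is an edge function $f$ on $G_0$ with integer coefficients such that*
$$f\in\Sigma_\omega[N],\qquad f(\xi)=0,\qquad f(x_K,y(x_K))\notin\Gamma .$$

*Proof:* By (7), every assignment of $\sigma$ variables of $K$ extends to one with
$$\Big|\sum_{i\in K}x_i\Big|\le\max\{1,\,2\sigma-n_0\}\le2d-1,$$
and such a point is a zero of $F$. In a representation of $F$ as an element of $\Gamma$, the nonnegative functions of the $x_S$ would therefore vanish identically. Since $F\notin\Sigma_{\tau-1}[K]$, it follows that $F\notin\Gamma$. We can thus fix a rational $\eta>0$ with $F+\eta\,\varphi(x_K,y(x_K))\notin\Gamma$.

Each monomial $x^J$ of $F$ has even degree at most $\sigma$. It agrees on $Z$ with $\sum_aa^Ju_{S,a}$ for any $S\supset J$. Hence some edge function $\hat F$ with rational coefficients agrees with $F$ on $Z$.

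Write $F=\sum_jq_j^2$ with $q_j\in P[K]_\tau$. Averaging over $x\mapsto-x$, we may assume that each $q_j$ is even or odd. Multiply $q_j$ by $x_1$ if its parity differs from that of $r_0\omega$. Since $\tau\le r_0\omega$, each $q_j$ is now a combination of products of exactly $r_0\omega$ variables. It therefore agrees on $Z$ with a combination $\hat q_j$ of products of $\omega$ forms $\chi_T$.

Lemma 4.6 gives $\hat F-\sum_j\hat q_j^2\in\mathcal N$. Hence, for a large integer $M$,
$$f=\hat F+\eta\varphi+Mg\in\Sigma_\omega[N].$$
This function vanishes at $\xi$ and equals $F+\eta\varphi$ on $Z$. It remains to clear denominators. ∎

For this $f$, (3) gives $\zeta^{\rm de}_\omega=\zeta^*=0$. If $\zeta^{\rm sp}_{\tau-1}$ were also zero, we would have $f\in\sum_\ell\Sigma_{\tau-1}[C_\ell]$. The substitution $y=y(x_K)$ leaves the summand for $K$ unchanged, and it turns every other summand into a nonnegative function of some $x_S$. This would put $f(x_K,y(x_K))$ in $\Gamma$. Hence $\zeta^{\rm sp}_{\tau-1}<0$.

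## 5 Some technical issues

### 5.1 Unit weights

Start from $G_0$ with unit weights. A new node $v$ joined to both ends of an edge $\{i,j\}$ contributes
$$x_vx_i+x_vx_j=(x_v+x_i)(x_v+x_j)-x_ix_j-1 .$$
Apart from the product and a constant, this lowers the weight of $\{i,j\}$ by one. To raise the weight, add such a node $v$ and then lower the weight of $\{v,j\}$ twice. What remains is
$$x_vx_i-x_vx_j=(x_v+x_i)(x_v-x_j)+x_ix_j-1 .$$

Repeating these operations produces a graph $G$ whose objective with unit weights is $f+c+H$. Here $f$ is the function of Proposition 4.7, $c$ is a constant, and $H$ is the sum of the products that were set aside. Each operation attaches triangles along edges, so $G\in\mathcal G(\kappa,s)$. Its maximal cliques are those of $G_0$ and the new triangles.

Each product takes values in $\{0,4\}$, so it equals one quarter of its own square. All products vanish when the nodes added for an edge $\{i,j\}$ of $G_0$ are given suitable values from $\{-x_i,-x_j\}$. Hence $\zeta^{\rm de}_\omega=\zeta^*=c$.

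Suppose that $f+H$ had a sparse certificate of order $\tau-1$. Make the substitution just described, followed by $y=y(x_K)$. Since $\sigma\ge2$, the summand of each new triangle becomes a nonnegative function of some $x_S$. We again obtain $f(x_K,y(x_K))\in\Gamma$, a contradiction. This completes the proof of Theorem 4.1(b). ∎

### 5.2 Equality constraints

We have imposed $x_i\in X_i$ by working with functions on $X_N$. In [20, Section 5.2], the equation $h(x_i)=\prod_{c\in X_i}(x_i-c)=0$ is multiplied only by powers of $x_i$. The next lemma shows that this apparently weaker requirement gives the same relaxation when $t\ge\nu_i$.

**Lemma 5.1.** *Let $i\in C$, and let $h(x_i)$ have degree $\nu$ with $1\le\nu\le t$. Let $L$ be a linear functional on the formal polynomials in $x_C$ that is nonnegative on squares of polynomials of degree at most $t$. If $L(hx_i^k)=0$ for $0\le k\le2t-\nu$, then $L(hq)=0$ whenever $\deg q\le2t-\nu$.*

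*Proof:* By the Cauchy–Schwarz inequality, it suffices to show that $L((h\psi)^2)=0$ for every monomial $\psi$ of degree at most $t-\nu$. We use induction on the degree of $\psi$ in the variables other than $x_i$. Degree zero is covered by the hypothesis.

Otherwise, some $x_j$ with $j\ne i$ divides $\psi$. The polynomial $(h\psi)^2$ is a combination of the terms $hx_i^k\psi^2$ with $0\le k\le\nu$. Factor such a term as $(h\psi/x_j)(x_j\psi)$ if $k=0$, and as $(hx_i\psi/x_j)(x_i^{k-1}x_j\psi)$ if $k\ge1$. Both factors have degree at most $t$, and $L$ vanishes on the square of the first by induction. Hence $L$ vanishes on their product. ∎

For $\nu=2$ and $t=1$, the conclusion coincides with the hypothesis. Theorem 4.1 therefore concerns the maxcut relaxation of [20] itself, at every order.

## 6 A small example

By Theorem 4.1(a), the two bounds of order 2 agree on $\mathcal G(4,3)$. They also agree on complete graphs, so a connected example in which they differ needs at least six nodes. We show that six are enough. Let
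$$f=(x_1+\dots+x_5)^2+z^2,\qquad z=x_1+x_2+x_3+2x_6 .$$
The maximal cliques are $\{1,\dots,5\}$ and $\{1,2,3,6\}$. Up to scaling and a constant, this is the maxcut problem with weight 2 on the second clique and weight 1 on the other edges. The graph has band-width 4, which is below the band-width 7 of the experiments in [20]. We claim that
$$\zeta^{\rm sp}_2=1,\qquad\zeta^{\rm de}_2\ge1.01 .$$

Put $g=z^2-1$. Then $g=2\sum_{i<j\le3}t_{ij}$, where $t_{ij}=(x_i+x_6)(x_j+x_6)=t_{ij}^2/4$. Hence $\zeta^{\rm sp}_2\ge1$.

For the reverse inequality, use on the first clique the functional of Grigoriev [7] and Laurent [12]. It assigns $-1/4$ and $3/8$ to the square-free monomials of degrees 2 and 4, and zero to the odd ones. It is feasible at order 2 and vanishes on $(x_1+\dots+x_5)^2$. Its restriction to $\{1,2,3\}$ is the symmetric probability distribution under which the three variables are equal with probability $1/16$. Extend this distribution by $x_6=-\operatorname{sign}(x_1+x_2+x_3)$. Then $z^2=1$, and the objective value is 1.

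Now let $L$ be feasible for the dense relaxation, and put $\gamma=L(g)\ge0$. Clearly $L(f)\ge1+\gamma$. With $a=z-x_6$ and $b_j=x_j-x_6$ for $j=4,5$, we have
$$f=2z^2+2(ab_4+ab_5+b_4b_5),\qquad4ab_j=(ab_j)^2-gb_j^2,\qquad4b_4b_5=(b_4b_5)^2 .$$
Also $L(g^2)\le12\sum L(t_{ij}^2)=24\gamma$. Since $b_j^2=2-2x_jx_6$, the Cauchy–Schwarz inequality gives $L(gb_j^2)\le2\gamma+2\sqrt{24\gamma}$. Therefore
$$L(f)\ge\max\{1+\gamma,\ 2-2\sqrt{24\gamma}\}\ge1.01 .$$

## 7 Concluding discussions

When the separators are discrete, the loss of order caused by correlative sparsity is bounded in terms of the separators alone. Adding the functions on the separators to the supports, as elements of degree one, gives a bound at least as good as the dense one. For the maxcut problem, the order that the ordinary sparse relaxation needs has been determined exactly. In particular, the agreement at order 2 observed in [20] is a theorem for separators of two nodes, and it can fail for three.

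Three questions remain. First, the graphs in Theorem 4.1(b) are large, and we have not estimated the gap relative to the number of edges. Second, their central clique is incident to many separators, so we do not know whether the order $\omega+2(r-1)$ is optimal for chains of cliques. Third, Lemma 3.1 uses the indicator functions of a finite set, and it says nothing about continuous separators. In view of [14, 15], a comparison in that case would need an error term or further assumptions.

## References

[1] F. Barahona, "The max-cut problem on graphs not contractible to $K_5$", *Operations Research Letters*, **2** (1983) 107–111.

[2] B. Barak, P. Raghavendra and D. Steurer, "Rounding semidefinite programming hierarchies via global correlation", *Proc. FOCS*, 2011.

[3] J. R. S. Blair and B. Peyton, "An introduction to chordal graphs and clique trees", in *Graph Theory and Sparse Matrix Computation*, Springer, 1993, 1–29.

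[4] J. S. Campos, R. Misener and P. Parpas, "Partial Lasserre relaxation for sparse Max-Cut", *Optimization and Engineering*, **24** (2023).

[5] H. Fawzi, J. Saunderson and P. A. Parrilo, "Sparse sums of squares on finite abelian groups and improved semidefinite lifts", *Mathematical Programming*, **160** (2016) 149–191.

[6] D. Freedman and P. Drineas, "Energy minimization via graph cuts: settling what is possible", *Proc. CVPR*, 2005.

[7] D. Grigoriev, "Complexity of Positivstellensatz proofs for the knapsack", *Computational Complexity*, **10** (2001) 139–154.

[8] M. Korda, V. Magron and R. Ríos-Zertuche, "Convergence rates for sums-of-squares hierarchies with correlative sparsity", arXiv:2303.14824.

[9] A. Kurpisz, S. Leppänen and M. Mastrolilli, "Tight sum-of-squares lower bounds for binary polynomial optimization problems", *Proc. ICALP*, 2016; arXiv:1605.03019.

[10] J. B. Lasserre, "Global optimization with polynomials and the problem of moments", *SIAM Journal on Optimization*, **11** (2001) 796–817.

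[11] J. B. Lasserre, "Convergent SDP-relaxations in polynomial optimization with sparsity", *SIAM Journal on Optimization*, **17** (2006) 822–843.

[12] M. Laurent, "Lower bound for the number of iterations in semidefinite hierarchies for the cut polytope", *Mathematics of Operations Research*, **28** (2003) 871–883.

[13] M. Laurent, "Semidefinite relaxations for Max-Cut", in *The Sharpest Cut*, SIAM, 2004.

[14] J. Nie and J. Demmel, "Sparse SOS relaxations for minimizing functions that are summations of small polynomials", *SIAM Journal on Optimization*, **19** (2008) 1534–1558.

[15] J. Nie, Z. Qu, X. Tang and L. Zhang, "A characterization for tightness of the sparse Moment-SOS hierarchy", arXiv:2406.06882.

[16] S. Sakaue, A. Takeda, S. Kim and N. Ito, "Exact semidefinite programming relaxations with truncated moment matrix for binary polynomial optimization problems", *SIAM Journal on Optimization*, **27** (2017) 565–582.

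[17] B. Sturmfels, *Gröbner Bases and Convex Polytopes*, American Mathematical Society, 1996.

[18] N. N. Vorob'ev, "Consistent families of measures and their extensions", *Theory of Probability and Its Applications*, **7** (1962) 147–163.

[19] M. J. Wainwright and M. I. Jordan, "Treewidth-based conditions for exactness of the Sherali–Adams and Lasserre relaxations", Technical Report 671, Department of Statistics, University of California, Berkeley, 2004.

[20] H. Waki, S. Kim, M. Kojima and M. Muramatsu, "Sums of squares and semidefinite programming relaxations for polynomial optimization problems with structured sparsity", Research Report B-411, Tokyo Institute of Technology, 2004, revised 2005; journal version in *SIAM Journal on Optimization*, **17** (2006) 218–242. Section numbers refer to the report.
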